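# A SHORT PROOF OF AGMON'S THEOREM ON THE RELAXATION METHOD

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that we are given a consistent finite system of linear inequalities

$$l_i(x)=a_i\cdot x+b_i\geqslant 0\qquad(i=1,\ldots,m) \tag{1.1}$$

in the Euclidean space $E_n$. One way to solve it is to project the current point orthogonally on the farthest hyperplane whose inequality it violates, and to repeat. Agmon (**2**, Theorem 3) proved that the iterates converge to a solution, with error at most $2R\theta^\nu$ after $\nu$ steps. Here $R$ is the initial distance from the set of solutions, and $\theta<1$ depends only on the vectors $a_i$. Our purpose is to give a simpler proof of this theorem.

It is easy to see that a projection increases the distance to no solution (**2**; **11**). The difficulty is to show that the distance from the set of solutions is at most a constant times the largest violation, the constant being independent of the $b_i$. This is now called Hoffman's bound (**9**), and the short modern analyses of such methods quote it (**5**; **10**). Agmon obtains it by passing to the cone of constraints active at the nearest solution and applying a compactness argument. Other proofs use linear programming or convex duality (**4**; **8**; **12**), or the slope of the residual together with Ekeland's variational principle (**3**).

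We replace these arguments by one explicit step. The inequalities violated at a point can all be improved in a common direction, and a fixed finite list of directions suffices. A move of the right length reduces the largest violation by a fixed factor, even when the newly created violations are counted. It remains only to sum a geometric series. No nearest point, cone, multiplier, compactness argument or selection of independent rows is needed. The proof, including that of Hoffman's bound, is complete in §§2 and 3.

Several ingredients are known. The index sets used below, and the resulting sharp constant, occur in the work of Peña, Vera and Zuluaga (**12**); the underlying notion of margin goes back to Goffin (**6**). When one direction improves *all* the inequalities, a single move reaches a solution, as in Ramdas and Peña (**13**, Theorem 3). Summing successive corrections is the device of the open mapping theorem and of Graves (**7**), and it is applied to linear programs, under a restricted isometry hypothesis, in (**1**). The deduction in §3 is essentially Agmon's. What we have not found elsewhere is the step (2.4), which treats an arbitrary consistent system directly.

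The last two sections are complements and are not needed for the theorem. In §4 we show that nothing is lost in the rate, and prove the determinantal estimate stated without proof in (**2**). In §5 we treat the variants of the method.

**2. Notation and a lemma.** An inequality with $a_i=0$ is satisfied everywhere and may be discarded; if none remains, there is nothing to prove. Dividing the others by $|a_i|$ changes neither the solutions nor the projections, so we assume that $|a_i|=1$. Let $d(x)$ be the distance of $x$ from the set $\Omega$ of solutions, and put

$$f(x)=\max\{0,-l_1(x),\ldots,-l_m(x)\}. \tag{2.1}$$

The function $f$ is continuous and vanishes exactly on $\Omega$. Outside $\Omega$ it is the distance to the farthest violated hyperplane.

Call a non-empty set $I$ of indices *acute* if some unit vector has a positive scalar product with every $a_i$, $i\in I$. For each acute set fix one such vector $v_I$. There are finitely many sets, so we can choose $\gamma>0$ with

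$$a_i\cdot v_I\geqslant\gamma\qquad(I\text{ acute},\ i\in I). \tag{2.2}$$

These choices involve only the vectors $a_i$.

LEMMA 2.1. *If* (1.1) *is consistent and* $|a_i|=1$ *for all* $i$, *then for every point* $x$,

$$\gamma\, d(x)\leqslant f(x). \tag{2.3}$$

*Proof.* Let $z\notin\Omega$, and let $I$ be the set of indices with $l_i(z)<0$. This set is acute, because for any solution $y$ we have $a_i\cdot(y-z)=l_i(y)-l_i(z)>0$ for $i\in I$. Put

$$z'=z+t\,v_I,\qquad t=\frac{f(z)}{1+\gamma}. \tag{2.4}$$

Then

$$l_i(z')\geqslant -f(z)+\gamma t=-t\quad(i\in I),\qquad\qquad l_i(z')\geqslant 0-t=-t\quad(i\notin I).$$

Thus both $|z'-z|$ and $f(z')$ are at most $f(z)/(1+\gamma)$. The same is true for $z\in\Omega$ if we put $z'=z$.

Now let $z_0=x$ and $z_k=z_{k-1}'$. By induction, both $|z_k-z_{k-1}|$ and $f(z_k)$ are at most $f(x)(1+\gamma)^{-k}$. Hence $z_k$ converges to a point at which $f$ vanishes, that is, to a solution. Its distance from $x$ is at most

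$$\sum_{k=1}^{\infty}\frac{f(x)}{(1+\gamma)^{k}}=\frac{f(x)}{\gamma}.\qquad\blacksquare$$

**3. Convergence of the projections.** In the notation of §2, the method starts from an arbitrary point $x^{(0)}$ and sets

$$x^{(\nu+1)}=x^{(\nu)}+f(x^{(\nu)})\,a_i, \tag{3.1}$$

where $i$ is any index for which $l_i(x^{(\nu)})$ is least. If $x^{(\nu)}$ is a solution, it stays fixed.

THEOREM 3 (Agmon). *If* (1.1) *is consistent, the iterates converge to a solution* $x$, *and*

$$|x^{(\nu)}-x|\leqslant 2R\theta^{\nu}\qquad(\nu=0,1,\ldots), \tag{3.2}$$

*where* $R=d(x^{(0)})$, *and* $0<\theta<1$ *depends only on the matrix with rows* $a_i$.

*Proof.* Take $\gamma<1$ in (2.2), and let $\theta=\sqrt{1-\gamma^2}$. Write $s=f(x^{(\nu)})$, and let $y$ be any solution. If $s>0$, the index in (3.1) satisfies $a_i\cdot(y-x^{(\nu)})=l_i(y)+s\geqslant s$. So, whether $s>0$ or $s=0$,

$$|x^{(\nu+1)}-y|^2=|x^{(\nu)}-y|^2-2s\,a_i\cdot(y-x^{(\nu)})+s^2\leqslant|x^{(\nu)}-y|^2-s^2. \tag{3.3}$$

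Taking the infimum over $y$, and using $s\geqslant\gamma\,d(x^{(\nu)})$ from the lemma, we find $d(x^{(\nu+1)})\leqslant\theta\,d(x^{(\nu)})$. Therefore $d(x^{(\nu)})\leqslant R\theta^\nu$.

For $k\geqslant\nu$, (3.3) also gives

$$|x^{(k)}-x^{(\nu)}|\leqslant|x^{(k)}-y|+|y-x^{(\nu)}|\leqslant 2|x^{(\nu)}-y|.$$

Taking the infimum again, we obtain $|x^{(k)}-x^{(\nu)}|\leqslant 2R\theta^\nu$. The iterates thus form a Cauchy sequence. Their limit $x$ has $d(x)=0$ and so lies in the closed set $\Omega$. Letting $k\to\infty$ gives (3.2). $\blacksquare$

**4. The size of the constant.** We keep the normalization $|a_i|=1$. For a non-empty set $K$ of indices, let $C_K$ be the cone defined by $a_i\cdot z\geqslant0$ $(i\in K)$. The rate obtained in (**2**) is $\sqrt{1-\mu^2}$, where $\mu$ is the infimum of

$$\max_{i\in K}(-a_i\cdot x)\big/|x|$$

over all $K$ and all $x\neq0$ whose nearest point in $C_K$ is the origin.

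For acute $I$, let $w_I$ be the shortest solution of $a_i\cdot w\geqslant1$ $(i\in I)$. Then (2.2) holds with $v_I=w_I/|w_I|$ and with $\gamma$ equal to

$$\gamma_0=\min_I 1/|w_I|.$$

Let $r$ be the rank of the matrix with rows $a_i$. For a set $B$ of $r$ rows and a set $J$ of $r$ columns, let $A_{BJ}$ be the corresponding submatrix. For a square matrix $M$ with cofactors $M_{ij}$, put $\Gamma(M)^2=\sum_j\big(\sum_iM_{ij}\big)^2$.

THEOREM 4. *If the rows* $a_i$ *have unit length, then*

$$\mu=\gamma_0\geqslant\min_B\left[\frac{\sum_J(\det A_{BJ})^2}{\sum_J\Gamma(A_{BJ})^2}\right]^{1/2}, \tag{4.1}$$

*where* $B$ *runs over the sets of* $r$ *linearly independent rows.*

The inequality is (3.10) of (**2**). It remains true if the cofactors are replaced by their absolute values, since this cannot decrease $\Gamma$.

*Proof.* Lemma 2.1, applied to the system defining $C_K$, gives $\mu\geqslant\gamma_0$.

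Choose $I$ so that $w=w_I$ has length $1/\gamma_0$, and let $K$ consist of the $i\in I$ with $a_i\cdot w=1$. This set is not empty, since otherwise $w$ could be shortened. Moreover,

$$a_i\cdot u\geqslant1\ \ (i\in K)\quad\text{implies}\quad|u|\geqslant|w|. \tag{4.2}$$

Indeed, if $u$ were shorter, then for small $\varepsilon>0$ the vector $w+\varepsilon(u-w)$ would be shorter than $w$ and would satisfy all the inequalities indexed by $I$. Applying (4.2) to $u=z+w$ with $z\in C_K$, we see that the origin is the nearest point of $C_K$ to $-w$. Hence $\mu\leqslant1/|w|=\gamma_0$.

Finally, take a maximal independent subset of the rows indexed by $K$, and extend it to a set $B$ of $r$ independent rows. The equations $a_i\cdot u=1$ $(i\in K)$ are consistent, since $w$ solves them. They therefore follow from the equations $a_i\cdot u=1$ $(i\in B)$. If $\det A_{BJ}\neq0$, the latter have a solution supported on $J$, whose length is $\Gamma(A_{BJ})/|\det A_{BJ}|$ by Cramer's rule. Thus (4.2) gives

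$$|w|^2(\det A_{BJ})^2\leqslant\Gamma(A_{BJ})^2,$$

which is also true when the determinant vanishes. Summation over $J$ yields (4.1). $\blacksquare$

**5. Other procedures.** The same lemma covers the variants in (**2**, §§4 and 5). In each case the system is assumed consistent, and we take $\gamma<1$.

(i) *Other steps and other choices of index.* Fix $0<\lambda<2$ and $0<\kappa\leqslant1$. At a point $x^{(\nu)}\notin\Omega$, choose an index with $s=-l_i(x^{(\nu)})\geqslant\kappa f(x^{(\nu)})$, and move by $\lambda s\,a_i$. Then (3.3) holds with $\lambda(2-\lambda)s^2$ as the subtracted term, and (3.2) follows with $\theta^2=1-\lambda(2-\lambda)\kappa^2\gamma^2$. This includes over- and underprojection. It also includes the choice of the most negative residual of an unnormalized system, with $\kappa$ the ratio of the least to the greatest length of a non-zero row.

(ii) *Cyclic order.* Suppose that a sweep of projections on the $m$ half-spaces starts at $x$ and has steps of lengths $s_1,\ldots,s_m$. Then $-l_i(x)\leqslant s_1+\cdots+s_i$, so $f(x)^2\leqslant m\sum s_i^2$. Each step satisfies (3.3). Hence each sweep multiplies $d$ by at most $\sqrt{1-\gamma^2/m}$, and geometric convergence follows as in §3.

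(iii) *Relaxation of coordinates.* Consider the system $yG+b\geqslant0$, where $G$ is symmetric and positive semi-definite with positive diagonal. At each step, annul the most negative residual, if there is one, by changing the corresponding coordinate of $y$. Let $A=G^{1/2}$, and let $q>0$ be the least length of a row of $A$. The points $x^{(\nu)}=y^{(\nu)}A$ follow the last rule of (i), with $\lambda=1$, for the consistent system $xA+b\geqslant0$. Consequently

$$q\,|y^{(\nu+1)}-y^{(\nu)}|\leqslant|x^{(\nu+1)}-x^{(\nu)}|\leqslant d(x^{(\nu)})\leqslant R\theta^\nu .$$

So $y^{(\nu)}$ converges to a point $y$, which is a solution because $yA=\lim x^{(\nu)}$ is one. Since $R\leqslant\|A\|\,|y^{(0)}-y|$, we get

$$|y^{(\nu)}-y|\leqslant\frac{\|A\|}{q(1-\theta)}\,|y^{(0)}-y|\,\theta^\nu ,$$

with constants depending only on $G$. This is Theorem 5 of (**2**).

## References

1. P. Abdalla, R. Vershynin and G. Zou, *Feasibility correction in linear programs*, arXiv:2609.36192 (2026).
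2. S. Agmon, *The relaxation method for linear inequalities*, Canad. J. Math., *6* (1954), 382–392.
3. D. Azé and J.-N. Corvellec, *On the sensitivity analysis of Hoffman constants for systems of linear inequalities*, SIAM J. Optim., *12* (2002), 913–927.
4. J. V. Burke and P. Tseng, *A unified analysis of Hoffman's bound via Fenchel duality*, SIAM J. Optim., *6* (1996), 265–282.
5. J. A. De Loera, J. Haddock and D. Needell, *A sampling Kaczmarz–Motzkin algorithm for linear feasibility*, arXiv:1605.01418 (2016).
6. J.-L. Goffin, *The relaxation method for solving systems of linear inequalities*, Math. Oper. Res., *5* (1980), 388–414.
7. L. M. Graves, *Some mapping theorems*, Duke Math. J., *17* (1950), 111–114.
8. O. Güler, A. J. Hoffman and U. G. Rothblum, *Approximations to solutions to systems of linear inequalities*, SIAM J. Matrix Anal. Appl., *16* (1995), 688–696.
9. A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, *49* (1952), 263–265.
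10. D. Leventhal and A. S. Lewis, *Randomized methods for linear constraints: convergence rates and conditioning*, Math. Oper. Res., *35* (2010), 641–654.
11. T. S. Motzkin and I. J. Schoenberg, *The relaxation method for linear inequalities*, Canad. J. Math., *6* (1954), 393–404.
12. J. Peña, J. Vera and L. F. Zuluaga, *New characterizations of Hoffman constants for systems of linear constraints*, arXiv:1905.02894 (2019).
13. A. Ramdas and J. Peña, *Towards a deeper geometric, analytic and algorithmic understanding of margins*, arXiv:1406.5311 (2014).
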